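# Completeness of Extensible Corecursion for Finite Nondeterminism and Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Corecursion up-to admits calls under *well-behaved* operations, those definable by a parametric one-step (abstract GSOS) rule. On polynomial codatatypes, these are known to be the causal operations. We characterize them for every codatatype whose functor is built from polynomial functors, finite sets, finite multisets, and finitely supported distributions. An operation is well behaved exactly when it is *uniformly causal*: inputs that fit a common $n$-layer pattern yield outputs that fit a common $n$-layer pattern. Equivalently, it is implemented by a causal function on the ordered trees that represent the codatatype. One primitively corecursive operation has all well-behaved operations of finitary arity as instances.

For an arbitrary finitary bounded natural functor $G$, we determine exactly when uniform causality suffices on $G$-branching trees labeled by natural numbers. It suffices if $G$ has at most $\aleph_1$ shapes and can fail with $\aleph_2$. It also fails for countable sets and for countably supported distributions.

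## 1 Introduction

A proof assistant that supports codatatypes must decide which functions may surround a corecursive call. Blanchette, Popescu, and Traytel [6] leave the list open: users may add any operation that they prove *well behaved*. Such operations, later renamed friends [5], can be combined freely, without size or clock annotations.

Informally, a well-behaved operation needs no more layers of input than it produces layers of output. Formally, it must belong to a family of operations specified by a parametric one-step rule, an abstract GSOS rule in the sense of Turi and Plotkin [17]. The formal condition quantifies over all auxiliary operations and all rules. When a registration fails, it does not tell us whether a cleverer specification would succeed. The authors of [6] suggest that their class may be the largest one that needs no annotations. Assessing this requires an answer to a more basic question: *Which operations are well behaved?*

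For streams [11], and more generally for polynomial functors [15], they are the causal operations. Pous and Rot, who proved the general result, also showed that the finite powerset functor lies outside their method [15, Section 11]. Yet nesting through nonfree types such as finite sets is a distinctive feature of Isabelle's codatatypes, and finitely branching processes are the original subject of GSOS.

The obstacle is parametricity. A rule that receives a set of subtrees cannot order them, count them, or test them for equality. It must nevertheless commit to finitely many continuations that will account for all children of the result, whatever the deeper layers contain. Our solution is to name each child of the *result* by the history of how it becomes distinguishable from its siblings. These names can be chosen coherently, and coherence yields parametricity.

Our contributions are as follows.

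- For a class of functors that we call *selective*, well-behavedness is equivalent to uniform causality and to the existence of a causal implementation on ordered trees. All well-behaved operations below a given arity bound are instances of one operation (Theorem 10).
- Every functor built from polynomial functors, finite sets, finite multisets, and finitely supported distributions is selective (Corollary 6).
- For selective functors, the maximality suggested in [6] holds at the level of implementations (Corollary 11).
- Among finitary bounded natural functors $F$ with $|F1|\ge 2$, we identify those for which ordinary causality suffices (Theorem 13).
- For finitary branching and natural-number labels, selectivity is necessary for uniform causality to suffice (Theorem 14). It is automatic up to cardinality $\aleph_1$, but not at $\aleph_2$.

We use the axiom of choice freely. The proofs have not been mechanized.

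## 2 Motivating Examples

### 2.1 Lookahead

Consider unordered trees and the function that keeps only the children with the greatest label:

> `codatatype` Tree = Node (val : Nat) (sub : FinSet Tree)
>
> best $t$ = Node (val $t$) {best $u$ | $u \in$ sub $t$, and val $u' \le$ val $u$ for all $u' \in$ sub $t$}

This equation inspects two layers before producing one, so it does not have the form required for registration. The obvious repair is to create one continuation per child and decide later. But a child that turns out to have a small label can then no longer be withdrawn. Its continuation must imitate a sibling, and a parametric rule cannot pick one.

Nevertheless, best is well behaved. The first $n$ layers of its result depend only on the first $n$ layers of its argument, and it never increases the number of children. By Corollary 12, nothing else needs checking.

### 2.2 Conditioning

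Consider Markov chains whose states carry a flag:

> `codatatype` Chain = State (ok : Bool) (next : FinDist Chain)

Let cond condition the first transition on reaching a flagged state, leaving it unchanged if this event has probability zero. The new probabilities depend on flags that a one-step rule cannot see.

However, a pattern with weights $p_1,\dots,p_k$ leads to at most $2^k$ weight vectors, and these have a common refinement. Patterns of two or more layers already fix the flags. Hence cond is uniformly causal, and by Theorem 10 it is definable by an abstract GSOS rule.

### 2.3 Causality Is Not Enough

The following function on Tree gives every grandchild a parent of its own:

> spread $t$ = Node 0 ({Node 0 ∅} ∪ {Node 0 {$w$} | $u \in$ sub $t$, $w \in$ sub $u$})

It is causal, since grandchildren stay at depth two. But the trees matching the pattern Node 0 {$u$} have results with arbitrarily many children. By Proposition 2, no choice of auxiliary operations makes spread well behaved.

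## 3 Uniform Causality

### 3.1 Functors and Well-Behaved Operations

A *bounded natural functor* (BNF) [16] is a functor $G$ on sets with a natural transformation $\operatorname{supp}$ to the powerset functor. Supports must have bounded cardinality, $G\,v\,x$ must depend only on the restriction of $v$ to $\operatorname{supp}x$, and weak pullbacks must be preserved:

**(WP)** If $G\,p\,x=G\,q\,y$ for $p:X\to Z$ and $q:Y\to Z$, then some $w\in G(X\times_Z Y)$ projects to $x$ and $y$.

BNFs preserve injections, and each $x\in GX$ comes from a unique element of $G(\operatorname{supp}x)$. We therefore write $G\,v\,x$ whenever $v$ is defined on $\operatorname{supp}x$. BNFs are closed under composition and under set-indexed sums and products. They include the *polynomial* functors $X\mapsto\sum_s X^{I_s}$. A BNF is *finitary* if all supports are finite.

We view $t\in GI$ as a *shape* with variables $I$, and the elements $G\,v\,t$ as its *instances*. The *tag* of $t$ is its image in $G1$. We write $[m]=\{1,\dots,m\}$, and $\mathrm{ev}_d$ for evaluation at $d$.

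Fix a BNF $F$ with $F1\ne\emptyset$. Its final coalgebra $J$ is nonempty and comes with inverse bijections $\mathsf{ctor}:FJ\to J$ and $\mathsf{dtor}:J\to FJ$. The *children* of $x\in J$ are the elements of $\operatorname{supp}(\mathsf{dtor}\,x)$.

An *operation* is a map $f:KJ\to J$, where the *arity* $K$ is a BNF. A *corecursion state* [6, Section 3.3] consists of finitely many operations $f_i:K_iJ\to J$ and a natural (equivalently, parametric) transformation $\Lambda_A:\Sigma(A\times FA)\to F\Sigma^*A$ such that
$$\mathsf{dtor}\circ\alpha=F\,\mathsf{eval}\circ\Lambda_J\circ\Sigma\langle\mathrm{id},\mathsf{dtor}\rangle .$$
Here $\Sigma=\sum_iK_i$, with injections $\iota_i$, and $\alpha=[f_i]_i$. The set $\Sigma^*A$ consists of the well-founded terms built by $\mathsf{leaf}:A\to\Sigma^*A$ and $\mathsf{op}:\Sigma\Sigma^*A\to\Sigma^*A$, and $\mathsf{eval}:\Sigma^*J\to J$ evaluates terms using $\alpha$. An operation is *well behaved* if it occurs in some corecursion state.

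### 3.2 Layered Sets

By a *bornology* on $V$ we mean a family $\mathcal U$ of subsets that contains the singletons and is closed under subsets and under unions of two *intersecting* members. It induces an equivalence: $a\equiv b$ if $\{a,b\}\in\mathcal U$. Linking members by such pairs gives the following principle.

**(Fin)** A set of pairwise equivalent elements that is covered by finitely many members is a member.

For $t\in GI$ and a family $U=(U_i)_{i\in I}$ in $\mathcal U$, put
$$t[U]=\{G\,v\,t\mid v(i)\in U_i\text{ for all }i\}.$$
Let $G\,\mathcal U$ consist of all subsets of such sets.

**Lemma 1.**
(a) $(GG')\,\mathcal U=G(G'\mathcal U)$ for all functors $G,G'$.
(b) If $G$ is a BNF, then $G\,\mathcal U$ is a bornology. Its equivalence is the kernel of $Gq$, for any map $q$ with kernel $\equiv$.

*Proof.* (a) For $t\in GG'I$, the elements of $t[U]$ are instances of the $G$-shape $t$ in which the variable $s\in G'I$ takes a value in $s[U]$. Conversely, let $t\in GI$ and $U_i\subseteq s_i[U^i]$ with $s_i\in G'I_i$. Make the $I_i$ disjoint and substitute the $s_i$ into $t$. The resulting $GG'$-shape, constrained by the families $U^i$, covers $t[U]$.

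(b) We have $\{x\}=x[(\{a\})_{a\in V}]$. Suppose that $t[U]$ and $t'[U']$ share the element $G\,v\,t=G\,v'\,t'$. By (WP), some shape $w$ over $\{(i,j)\mid v\,i=v'j\}$ projects to $t$ and $t'$. The sets $U_i\cup U'_j$ for these pairs belong to $\mathcal U$, and $w[(U_i\cup U'_j)_{(i,j)}]$ contains both $t[U]$ and $t'[U']$.

The map $Gq$ is constant on each $t[U]$. Conversely, if $G\,q\,x=G\,q\,y$, then (WP) gives $w\in G({\equiv})$ with $x,y\in w[(\{a,b\})_{a\equiv b}]$. ∎

A *layered set* is a set $V$ with bornologies $\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$. The members of $\mathcal U_n$ are called *$n$-uniform*, and their equivalence is written $\equiv_n$. We let $\equiv_\infty$ be equality. The set $GV$ is layered by the families $G\,\mathcal U_n$. In particular, a subset of $V^Y$ is $n$-uniform exactly when all its projections are.

We layer $J$ recursively. Every subset is $0$-uniform, and $U$ is $(n+1)$-uniform if $\mathsf{dtor}\,U$ is $n$-uniform in $FJ$. By induction, these families are bornologies and decrease. Lemma 1 gives them a concrete meaning:

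- The relation $\equiv_n$ on $J$ is the kernel of the usual projection $\pi_n:J\to F^n1$. For transition systems, it is $n$-step bisimilarity.
- A subset of $KJ$ is $n$-uniform exactly when its elements, destructed $n$ times, are instances of a single shape in some $KF^nI$.

A map between layered sets is *causal* if it preserves $\equiv_n$ for all $n\in\mathbb N$. It is *uniformly causal* if it maps $n$-uniform sets to $n$-uniform sets for all $n\in\mathbb N$. Thus causality is uniform causality tested on two-element sets. We write $[D,V]$ for the set of uniformly causal maps. The set $[J^Y,J]$ is functorial in $Y$: a map $k$ sends $g$ to $v\mapsto g(v\circ k)$.

### 3.3 Necessity

**Proposition 2.** Every well-behaved operation $f:KJ\to J$ is uniformly causal. Moreover, there are maps $\mu_Y:KFY\to F[J^Y,J]$, natural in $Y$, such that
$$\mathsf{dtor}\,\bigl(f\,(K(\mathsf{ctor}\circ Fv)\,t)\bigr)=F\,\mathrm{ev}_v\,(\mu_Y\,t)\qquad(t\in KFY,\ v\in J^Y).$$

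*Proof.* Take a state with $f=f_i$. Define
$$\delta_Y=\Lambda\circ\Sigma\langle\mathsf{inl},F\,\mathsf{inr}\rangle:\Sigma FY\to F\Sigma^*(FY+Y).$$
For a term $z\in\Sigma^*(FY+Y)$ and $v\in J^Y$, put $\bar z(v)=\mathsf{eval}\,(\Sigma^*[\mathsf{ctor}\circ Fv,\,v]\,z)$. Naturality of $\Lambda$ gives
$$\mathsf{dtor}\,\bigl(\alpha\,(\Sigma(\mathsf{ctor}\circ Fv)\,t)\bigr)=F\,(z\mapsto\bar z(v))\,(\delta_Y\,t).\tag{1}$$

We show by induction on $n$ that $\alpha$ preserves $n$-uniform sets. The case $n=0$ is trivial. Assume the claim for $n$. Then every $\bar z$ preserves $n$-uniform sets, by induction on $z$. A leaf from $Y$ denotes a projection. A leaf from $FY$ produces $(n+1)$-uniform, hence $n$-uniform, sets. The case of $\mathsf{op}$ follows from the assumption on $\alpha$.

By Lemma 1(a), an $(n+1)$-uniform subset of $\Sigma J$ consists of elements $\Sigma(\mathsf{ctor}\circ Fv)\,t$, where $t$ is fixed and $v$ ranges over an $n$-uniform set. By (1), its image under $\mathsf{dtor}\circ\alpha$ is $n$-uniform in $FJ$. This completes the induction.

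Hence $\alpha$ and all $\bar z$ are uniformly causal. Take $\mu_Y=F(z\mapsto\bar z)\circ\delta_Y\circ\iota_i$. ∎

## 4 Selection

To reverse Proposition 2, we must turn a function that returns a collection into a collection of functions, and we must do so naturally.

### 4.1 Selective Functors

A *domain* is a nonempty layered set that is $0$-uniform as a whole. Each $J^Y$ is a domain. A BNF $G$ is *selective* if, for every layered set $V$, there are maps
$$\sigma:[D,GV]\to G[D,V],$$
one for each domain $D$, such that

**(S1)** $G\,\mathrm{ev}_d\,(\sigma e)=e\,d$ for all $d\in D$;

**(S2)** $\sigma(e\circ k)=G(-\circ k)\,(\sigma e)$ for every uniformly causal map $k:D'\to D$ of domains.

**Lemma 3.** The selective BNFs include the identity and the constants. They are closed under composition and under set-indexed sums and products.

*Proof.* For the identity, take $\sigma e=e$. For a constant functor, $e(D)$ is nonempty and $0$-uniform, hence a singleton; take its element. For a product, select in each component. For a sum, $e(D)$ consists of instances of one shape and so lies in one summand; select there.

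For a composite, Lemma 1(a) lets us put $\sigma^{GG'}=G\sigma^{G'}\circ\sigma^G$. Each axiom follows by applying it first for $G'$ and then for $G$. ∎

### 4.2 Histories and Amalgams

Let $G$ be a finitary BNF. A *history* is a sequence
$$h=(t_0,r_1,t_1,\dots,r_k,t_k)$$
in which $t_j\in G[m_j]$ has support $[m_j]$, and $r_j:[m_j]\to[m_{j-1}]$ satisfies $G\,r_j\,t_j=t_{j-1}$. We write $|h|=k$, and $t_h,m_h,r_h$ for the last components.

The histories starting with $t_0$ form a tree $\mathcal T(t_0)$ under the prefix order. A *subtree* is a nonempty prefix-closed subset. For a finite subtree $A$, let
$$\Omega_A=\Bigl\{u\in\prod_{h\in A}[m_h]\ \Bigm|\ r_h\,u_h=u_p\text{ whenever }p\text{ is the parent of }h\Bigr\}.$$
An element of $\Omega_A$ is a strategy for following one variable through every sequence of splittings in $A$.

An *amalgam* of $\mathcal T(t_0)$ is a family of elements $w_A\in G\,\Omega_A$, indexed by the finite subtrees, such that

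- the projection $\Omega_A\to[m_h]$ sends $w_A$ to $t_h$, for each $h\in A$;
- the restriction $\Omega_B\to\Omega_A$ sends $w_B$ to $w_A$, whenever $A\subseteq B$.

We say that $G$ *has amalgams* if every $\mathcal T(t_0)$ has one.

**Proposition 4.** The following functors have amalgams:
(a) every finitary BNF $G$ for which at most $\aleph_1$ elements of $\sum_m G[m]$ have any given tag;
(b) the functors of finitely supported distributions, subdistributions, and nonnegative real weightings.

*Proof.* (a) All shapes in $\mathcal T(t_0)$ have the same tag, so the tree has at most $\aleph_1$ nodes. Enumerate them in order type at most $\omega_1$, inserting before each node its finitely many missing ancestors. We construct the family along this enumeration, starting with $t_0$. There is nothing to do at limit stages, since the index sets $A$ are finite.

Suppose that $h$, with parent $p$, comes next. Only countably many nodes precede it, so they are the union of a chain $A_0\subseteq A_1\subseteq\cdots$ of finite subtrees containing $p$. Put $A_j'=A_j\cup\{h\}$. Then
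$$\Omega_{A_0'}=\Omega_{A_0}\times_{[m_p]}[m_h],\qquad \Omega_{A_{j+1}'}=\Omega_{A_{j+1}}\times_{\Omega_{A_j}}\Omega_{A_j'}.$$
By (WP), choose $w_{A_0'}$ over $w_{A_0}$ and $t_h$. Then successively choose $w_{A'_{j+1}}$ over $w_{A_{j+1}}$ and $w_{A_j'}$. Every new finite subtree is contained in some $A_j'$ and receives its element by restriction.

(b) Write $p(h)$ for the parent of $h$, and define
$$w_A(u)=t_0(u_{\mathrm{root}})\prod_{h\in A,\ h\ne\mathrm{root}}\frac{t_h(u_h)}{t_{p(h)}(u_{p(h)})}.$$
The denominators are positive because the supports are full. Summing over the coordinate of a leaf removes its factor, which proves compatibility with restriction. If $A$ is the path to $h$, the product telescopes to $t_h(u_h)$. ∎

### 4.3 From Amalgams to Selections

**Theorem 5.** Every finitary BNF that has amalgams is selective.

*Proof.* Fix an amalgam for each $\mathcal T(t_0)$. Given a layered set $V$, fix a linear order on $V/{\equiv_n}$ for each $n\in\mathbb N\cup\{\infty\}$.

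*The history of an element.* Let $x\in GV$ have support $S$. The restrictions of $\equiv_0,\equiv_1,\dots,\equiv_\infty$ to the finite set $S$ decrease. Let $0=n_0<\dots<n_k\le\infty$ be the indices at which a new relation appears. Let $q^x_j:S\to[m_j]$ number the $\equiv_{n_j}$-classes that meet $S$, in the fixed order. The last map $q^x_k$ is a bijection.

Put $t_j=G\,q^x_j\,x$, and define $r_j$ by $r_j\circ q^x_j=q^x_{j-1}$. This yields a history $h(x)$.

Let $n\in\mathbb N$, and let $j$ be the last index with $n_j\le n$. Then $q_j^x$ numbers the $\equiv_n$-classes that meet $S$ bijectively. These classes form the support of the image of $x$ in $G(V/{\equiv_n})$. That image determines $j$, this numbering, and the history up to $t_j$. By Lemma 1(b), we obtain:

**(H)** If $x\equiv_n x'$, then $h(x)$ and $h(x')$ agree up to $t_j$, and $q^x_j\,a=q_j^{x'}a'$ implies $a\equiv_n a'$.

*The selectors.* Let $e\in[D,GV]$. Its values form a $0$-uniform set, so by (H) their histories have the same root. The values are also instances of one shape $t$, with support of some finite size $m$. Only finitely many histories can therefore occur: the $m_j$ increase strictly, they are at most $m$, and each $t_j$ is an instance of $t$.

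Choose a finite subtree $A$ containing these histories. For $u\in\Omega_A$, define $s_u:D\to V$ by
$$s_u(d)=(q^x_k)^{-1}(u_{h(x)}),\qquad\text{where }x=e\,d\text{ and }k=|h(x)|.$$
By the definition of $\Omega_A$, the number $q_j^x(s_u(d))$ is the coordinate of $u$ at the prefix of $h(x)$ ending in $t_j$.

We claim that $s_u$ is uniformly causal. Let $U\subseteq D$ be $n$-uniform. Then $e(U)\subseteq t'[(U_i)_i]$ for some shape $t'$ and $n$-uniform sets $U_i$. Since $s_u(d)\in\operatorname{supp}(e\,d)$, the set $s_u(U)$ is covered by the finitely many $U_i$ with $i\in\operatorname{supp}t'$. By (H), its elements are pairwise $\equiv_n$-equivalent. By (Fin), it is $n$-uniform.

*The selection.* Put
$$\sigma e=G\,(u\mapsto s_u)\,w_A .$$
This does not depend on $A$, because the amalgam is compatible with restriction. For (S1), with $x=e\,d$,
$$G\,\mathrm{ev}_d\,(\sigma e)=G\,(q_k^x)^{-1}\,t_{h(x)}=x.$$
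For (S2), use the same subtree $A$ for $e$ and for its composite with a map $D'\to D$. The selectors of the composite are the composites of the selectors. ∎

**Corollary 6.** Every functor obtained from the identity, constants, finite sets, finite multisets, and finitely supported distributions by composition and set-indexed sums and products is selective.

*Proof.* Finite sets and finite multisets satisfy Proposition 4(a), and distributions are covered by 4(b). Apply Theorem 5 and Lemma 3. ∎

The corollary covers finitely branching and image-finite transition systems over any alphabet. It also covers finitely branching Markov chains and Segala systems.

## 5 Completeness

In Sections 5.1 to 5.3, $F$ is selective.

### 5.1 A Universal Operation

Let $\kappa$ be an infinite regular cardinal greater than the size of every $F$-support. Define
$$WX=\{(S,g)\mid S\subseteq X,\ |S|<\kappa,\ g\in[J^S,J]\},$$
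$$W\,k\,(S,g)=\bigl(kS,\ v\mapsto g(v\circ k|_S)\bigr).$$
An element is a uniformly causal function together with its arguments. Let $\mathsf{app}:WJ\to J$ send $(S,g)$ to the value of $g$ at the inclusion $S\to J$.

**Lemma 7.** $W$ is a BNF, with $\operatorname{supp}(S,g)=S$.

*Proof.* Only (WP) needs an argument. Suppose that $W\,k_1\,(S_1,g_1)=W\,k_2\,(S_2,g_2)=(S,g)$. Let $P=S_1\times_SS_2$, so that $|P|<\kappa$. Its projections $p_i$ are surjective; choose sections $s_i$. We need $g'\in[J^P,J]$ such that $g'(v\circ p_i)=g_i(v)$ for $i=1,2$.

For $w\in J^P$, let $\ell_i(w)$ be the set of $n\in\mathbb N\cup\{\infty\}$ such that $w$ is constant modulo $\equiv_n$ on every fiber of $p_i$. This is an initial segment. Put
$$g'(w)=\begin{cases}g_1(w\circ s_1)&\text{if }\ell_1(w)\supseteq\ell_2(w),\\ g_2(w\circ s_2)&\text{otherwise.}\end{cases}$$

Suppose that $n\in\ell_1(w)\cap\ell_2(w)$. Each fiber of $P\to S$ is a rectangle, and $w$ is constant modulo $\equiv_n$ on its rows and columns. So there is $u\in J^S$ with $w\circ s_i\equiv_n u\circ k_i$ for both $i$. Consequently,
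$$g_1(w\circ s_1)\equiv_n g(u)\equiv_n g_2(w\circ s_2).\tag{2}$$

If $w=v\circ p_i$, then $\infty\in\ell_i(w)$. Either case $i$ is taken or (2) holds with $n=\infty$. In both situations, $g'(w)=g_i(v)$.

Finally, let $U\subseteq J^P$ be $n$-uniform. The sets $\ell_i(w)\cap\{0,\dots,n\}$ do not depend on $w\in U$. If one of them omits $n$, the same case is taken throughout $U$, so $g'(U)$ is $n$-uniform. Otherwise, $g'(U)$ is covered by two $n$-uniform sets, and its elements are pairwise equivalent by (2). Apply (Fin). ∎

**Proposition 8.** There is a natural transformation $\lambda:WF\to FW$ such that
$$\mathsf{dtor}\circ\mathsf{app}=F\,\mathsf{app}\circ\lambda_J\circ W\mathsf{dtor}.$$

*Proof.* Given $(S,g)\in WFY$, let $R=\bigcup_{t\in S}\operatorname{supp}t$. By regularity, $|R|<\kappa$. Define $e:J^R\to FJ$ by
$$e(v)=\mathsf{dtor}\,\bigl(g\,(t\mapsto\mathsf{ctor}\,(F\,v\,t))\bigr).$$
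If $v$ ranges over an $n$-uniform set, then the argument of $g$ ranges over an $(n+1)$-uniform set, and so does its value. Hence $e\in[J^R,FJ]$. Put
$$\lambda_Y(S,g)=F\,(s\mapsto(R,s))\,(\sigma e).$$

For naturality, let $k:Y\to Y'$, and let $k^*:J^{kR}\to J^R$ be precomposition with $k$. The data associated with $WF\,k\,(S,g)$ are $kR$ and $e\circ k^*$. By (S2),
$$\lambda_{Y'}(WF\,k\,(S,g))=F\,(s\mapsto(kR,\ s\circ k^*))\,(\sigma e)=FW\,k\,(\lambda_Y(S,g)).$$

For the equation, let $x\in WJ$. Take the data $R,e$ associated with $W\,\mathsf{dtor}\,x$, and let $i:R\to J$ be the inclusion. By (S1),
$$F\,\mathsf{app}\,(\lambda_J(W\,\mathsf{dtor}\,x))=F\,\mathrm{ev}_i\,(\sigma e)=e(i)=\mathsf{dtor}\,(\mathsf{app}\,x).\qquad∎$$

### 5.2 Implementations

A *presentation* of a BNF $G$ is a surjective natural transformation from a polynomial functor to $G$. For example, lists present finite sets. Every BNF has a presentation: take one symbol for each shape whose set of variables is a cardinal up to the support bound.

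Fix presentations $\varepsilon:H\to F$ and $\varepsilon':L\to K$. The final coalgebra $\hat J$ of $H$ consists of ordered trees. Let $Q:\hat J\to J$ be the $F$-coalgebra morphism from $(\hat J,\varepsilon\circ\mathsf{dtor})$, and put $Q_K=\varepsilon'\circ LQ$. We say that $\hat f:L\hat J\to\hat J$ *implements* $f:KJ\to J$ if
$$Q\circ\hat f=f\circ Q_K .$$
Only the result as a whole must be independent of the representation. An implementation may use the order and multiplicity of list entries in any way to compute it.

**Lemma 9.** A subset of $J$ is $n$-uniform exactly when it is contained in the $Q$-image of an $\equiv_n$-class of $\hat J$. The same holds for $KJ$, $Q_K$, and $L\hat J$.

*Proof.* A section of $\varepsilon_J$ makes $J$ an $H$-coalgebra. By finality, its morphism to $\hat J$ is a section of $Q$. So $Q$ is surjective, which proves the first claim for $n=0$.

Assume the first claim for $n$. An $\equiv_n$-class of $L\hat J$ has the form $\{s\}\times\prod_{i\in I_s}C_i$, where the $C_i$ are classes. Its image is $\varepsilon'(s,\mathrm{id})[(QC_i)_i]$, which is $n$-uniform. Conversely, consider $t[U]$ with $t=\varepsilon'(s,a)$, and choose classes $C_i$ with $U_{a(i)}\subseteq QC_i$. Then $t[U]$ lies in the image of $\{s\}\times\prod_iC_i$.

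This proves the second claim for $n$. The same argument with $\varepsilon$ in place of $\varepsilon'$ proves the first claim for $n+1$. ∎

### 5.3 The Characterization

**Theorem 10.** Let $F$ be selective, let $K$ be any BNF, and choose $\kappa$ as in Section 5.1 and greater than the size of every $K$-support. Fix any presentations of $F$ and $K$. For $f:KJ\to J$, the following are equivalent:

(a) $f$ is well behaved;

(b) $f$ is uniformly causal;

(c) $f$ has a causal implementation;

(d) $f=\mathsf{app}\circ\theta_J$ for a natural transformation $\theta:K\to W$.

*Proof.* (a)⇒(b) is Proposition 2, and (c)⇒(b) follows from Lemma 9.

(b)⇒(d). Put $\theta\,x=(\operatorname{supp}x,\ v\mapsto f(K\,v\,x))$. The second component is uniformly causal because $f$ is. Naturality follows from that of $\operatorname{supp}$.

(d)⇒(a). Take $\Sigma=W+K$, $\alpha=[\mathsf{app},f]$, and
$$\Lambda=F(\mathsf{op}\circ\iota_1\circ W\mathsf{leaf})\circ\lambda\circ[\mathrm{id},\theta]\circ\Sigma\,\mathsf{snd}.$$
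By Lemma 7 and Proposition 8, this is a corecursion state.

(d)⇒(c). Choose a presentation $\varepsilon'':M\to W$. A natural transformation out of a polynomial functor lifts along any surjective natural transformation: by the Yoneda lemma, it suffices to choose one preimage per symbol. The functor $MH$ is polynomial, and $HM\to FW$ is surjective. So the composite $MH\to WF\xrightarrow{\lambda}FW$ lifts to some $\hat\lambda:MH\to HM$. Likewise, $\theta\circ\varepsilon'$ lifts to some $\hat\theta:L\to M$.

Define $a:M\hat J\to\hat J$ corecursively by
$$\mathsf{dtor}\circ a=Ha\circ\hat\lambda\circ M\mathsf{dtor}.$$
This operation on $\hat J$ is well behaved, hence causal by Proposition 2.

Equip $M\hat J$ with the $F$-coalgebra structure $\varepsilon\circ\hat\lambda\circ M\mathsf{dtor}$. Then $Q\circ a$ is a morphism to $J$. Because $\hat\lambda$ lifts $\lambda$, the map $WQ\circ\varepsilon''$ is a morphism to $(WJ,\lambda\circ W\mathsf{dtor})$. Proposition 8 and finality give $Q\circ a=\mathsf{app}\circ WQ\circ\varepsilon''$. Thus $a\circ\hat\theta$ is a causal implementation of $f$. ∎

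The operation $[\mathsf{app},f]$ is primitively corecursive, with the parametric step $F\iota_1\circ\lambda\circ[\mathrm{id},\theta]$. It can therefore be added to any state by a single registration step of [6, Section 3.6]. Once $\mathsf{app}$ is registered, further registrations below $\kappa$ add no expressiveness, since $f\,x$ can be replaced by $\mathsf{app}\,(\theta\,x)$ in any call context.

The theorem also yields a precise form of the maximality suggested in [6]. Call an operation on $\hat J$ *safe* if every system of equations whose right-hand sides are guarded by a constructor, and otherwise use this operation and finitely many well-behaved ones, has a unique solution in $\hat J$.

**Corollary 11.** For selective $F$, an operation on $J$ is well behaved if and only if it has a safe implementation.

*Proof.* On $\hat J$, causal operations are well behaved. Indeed, $H$ is selective, and Lemma 9 for the identity presentation shows that $\equiv_n$-classes are $n$-uniform. A causal implementation and finitely many well-behaved operations combine into one causal operation. The corecursor of [6, Section 3.4] then shows that the implementation is safe.

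Conversely, suppose that $\hat f$ is not causal. Take $z\equiv_nz'$ with $\hat fz\not\equiv_n\hat fz'$; necessarily $n\ge1$. Write $z=(s,(z_i)_i)$ and $z'=(s,(z'_i)_i)$. The trees $z_i,z'_i$ have the same root symbol $s_i$, and their children satisfy $z_{ij}\equiv_{n-1}z'_{ij}$.

Let $c_{ij}(w)$ be $z_{ij}$ if $w\equiv_n\hat fz$, and $z'_{ij}$ otherwise. The $c_{ij}$ form a single causal operation with parameters $i,j$. The guarded system
$$x_i=\mathsf{ctor}\,\bigl(s_i,\ (c_{ij}(\hat f(s,(x_l)_l)))_j\bigr)$$
has the two distinct solutions $(z_i)_i$ and $(z_i')_i$. So every safe implementation is causal, and Theorem 10 applies. ∎

The corollary concerns equations between representations. It makes no claim that the well-behaved operations are maximal for unique solvability in $J$ itself.

### 5.4 Branching Bounds

For nondeterministic systems, uniform causality can be checked by counting. Let $\deg_nx$ be the largest number of children of a node of $x$ at depth less than $n$, where the root has depth $0$ and $\deg_0x=0$.

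**Corollary 12.** Let $F$ be a finitary BNF such that each $F[m]$ has finitely many elements of each tag. Examples are $A\times\mathcal P_{\mathrm{fin}}(-)$ and $\mathcal P_{\mathrm{fin}}(A\times-)$, for any set $A$. Then $f:J^k\to J$ is well behaved if and only if both of the following hold:

- $f$ is causal;
- for every $n$, on each set of pairwise $\equiv_n$-equivalent tuples whose components have bounded $\deg_n$, the results of $f$ have bounded $\deg_n$.

*Proof.* By Proposition 4 and Theorem 5, $F$ is selective. It remains to show that $U\subseteq J$ is $n$-uniform exactly when its elements are pairwise $\equiv_n$-equivalent and have bounded $\deg_n$. We use induction on $n$; the case $n=0$ is trivial. The forward direction holds because shapes have finite support.

For the converse at $n+1$, let $b$ be a bound. Each element of $U$ has the form $\mathsf{ctor}\,(F\,v\,t)$, where $t\in F[m]$ has full support and a fixed tag, and $m\le b$. There are finitely many such $t$. There are also finitely many maps $\pi_n\circ v$, since their values lie in the support of the common $\pi_{n+1}$-image of $U$.

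By the induction hypothesis, the children of elements of $U$ that lie in a given $\equiv_n$-class form an $n$-uniform set. So $U$ is covered by finitely many $(n+1)$-uniform sets, and (Fin) applies. ∎

We can also say how far the characterization by ordinary causality extends.

**Theorem 13.** Let $F$ be a finitary BNF with at least two tags. Every causal operation on $J$ is well behaved if and only if, for each tag, the shapes with that tag have supports of bounded size.

*Proof.* Assume the bounds. For a tag $c$, choose a shape $t_c$ with that tag and with support of maximal size. If $x$ has tag $c$, then (WP) gives a shape $w$ projecting to $t_c$ and $x$. By maximality, the surjection $\operatorname{supp}w\to\operatorname{supp}t_c$ is a bijection. So $x$ is an instance of $t_c$. In particular, Proposition 4(a) applies and $F$ is selective.

Every $\equiv_n$-class is $n$-uniform, by induction on $n$. Indeed, an $\equiv_{n+1}$-class consists of elements $\mathsf{ctor}\,(F\,v\,t_c)$ with finitely many possible maps $\pi_n\circ v$ on $\operatorname{supp}t_c$, so (Fin) applies. Thus causal operations are uniformly causal, hence well behaved.

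Now let the tag $c$ have unbounded supports. Put $s(y)=\mathsf{ctor}\,(F\,(\ast\mapsto y)\,c)$. Then $s(y)\equiv_{n+1}s(y')$ exactly when $y\equiv_ny'$. Choose $y_0\in J$ whose first layer has another tag. Let $y_m=s^m(y_0)$, and let $y_\infty$ solve $y=s(y)$. For $m<m'\le\infty$, we have $y_m\equiv_my_{m'}$ and $y_m\not\equiv_{m+1}y_{m'}$.

For each $m\in\mathbb N$, choose $z_m\in J$ with tag $c$ and at least $m$ children, all among $y_m,y_{m+1},\dots$. Then $z_m\equiv_{m+1}y_\infty$. Define $f(x)=z_m$ if $x\equiv_{m+1}y_m$, which holds for at most one $m$. If there is no such $m$, put $f(x)=y_\infty$.

If $x\equiv_nx'$, then either both select the same $m<n$, or both values are $\equiv_n$-equivalent to $y_\infty$. So $f$ is causal. But it maps the $1$-uniform set $\{y_1,y_2,\dots\}$ to a set with unbounded $\deg_1$. By Proposition 2, it is not well behaved. ∎

## 6 Limits of the Characterization

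### 6.1 Amalgams Are Necessary

**Theorem 14.** For a finitary BNF $G$ with $G1\neq\emptyset$, the following are equivalent:

(a) $G$ has amalgams;

(b) $G$ is selective;

(c) every uniformly causal operation on the final coalgebra of $F=\mathbb N\times G$ is well behaved.

*Proof.* Theorem 5 gives (a)⇒(b). Lemma 3 and Theorem 10 give (b)⇒(c). Assume (c), and let $\mathcal T=\mathcal T(t_0)$. If $t_0$ has empty support, then $w_A=t_0$ is an amalgam. Otherwise, let $c$ be its tag, and put $\eta\,y=G\,(\ast\mapsto y)\,c$.

*Encoding the tree.* Embed sequences of numbers in $J$ by
$$\langle a_0a_1\cdots\rangle=\mathsf{ctor}\,(a_0,\ \eta\,\langle a_1\cdots\rangle).$$
Two sequences are $\equiv_n$-equivalent exactly when their first $n$ entries agree.

For a history $h$ of depth $j$ and $a\in[m_h]$, let $\mathsf{code}_h\,a=\langle a_0\cdots a_j00\cdots\rangle$, where $a_j=a$ and $a_{i-1}=r_i\,a_i$. The map $\mathsf{code}_h$ is injective. Put
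$$\mathsf{out}\,h=\mathsf{ctor}\,(0,\ G\,\mathsf{code}_h\,t_h).$$
If $p$ is a prefix of $h$, then $\mathsf{out}\,h\equiv_{|p|+2}\mathsf{out}\,p$.

*An operation.* Let $KX$ consist of the maps $x:\mathcal T+\{\star\}\to X$ such that $x(h)=x(\star)$ for all but finitely many $h$. This is a finitary BNF, with the range as support.

Given $x\in KJ$, call a nonroot node $h$ *marked* if $x(h)\not\equiv_{|h|+2}x(\star)$. Starting at the root, move to the marked child as long as there is exactly one. The walk ends at some node $h$. Put $f\,x=\mathsf{out}\,h$.

All values of $f$ are $\equiv_2$-equivalent. If $x\equiv_{j+2}x'$, the marks agree up to depth $j$. The two walks then end at the same node or pass through the same node of depth $j$. So $f$ is causal.

On the instances of a shape $t$, only the finitely many nodes with $t(h)\ne t(\star)$ can be marked, so $f$ takes finitely many values. By (Fin), $f$ is uniformly causal. By (c), it is well behaved.

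*Extracting the amalgam.* Put $s(y)=\mathsf{ctor}\,(0,\eta\,y)$. Precompose the map $\mu_Y$ of Proposition 2 with $K(y\mapsto(0,\eta\,y))$ and drop the label. This gives natural maps $\nu_Y:KY\to G[J^Y,J]$ such that
$$f\,(K(s\circ v)\,x)=\mathsf{ctor}\,(0,\ G\,\mathrm{ev}_v\,(\nu\,x)).$$

For a finite subtree $A$, let $x_A\in K(A+\{\star\})$ be the identity on $A$ and $\star$ elsewhere. For $h\in A$, define $v_h:A+\{\star\}\to J$ as follows. It sends the prefix of $h$ of depth $j$ to $\langle0^j100\cdots\rangle$, for $1\le j\le|h|$, and everything else to $\langle00\cdots\rangle$.

In $K(s\circ v_h)\,x_A$, exactly the nonroot prefixes of $h$ are marked. Therefore
$$G\,\mathrm{ev}_{v_h}\,(\nu\,x_A)=G\,\mathsf{code}_h\,t_h.\tag{3}$$

Let $g\in\operatorname{supp}(\nu\,x_A)$. By (3), $g(v_h)=\mathsf{code}_h\,u_h$ for a unique $u_h\in[m_h]$. If $p$ is the parent of $h$, then $v_h\equiv_{|h|}v_p$, and causality of $g$ gives $r_h\,u_h=u_p$. Thus $\varphi_A(g)=(u_h)_{h\in A}$ lies in $\Omega_A$. Define
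$$w_A=G\,\varphi_A\,(\nu\,x_A).$$
Since $G\,\mathsf{code}_h$ is injective, (3) shows that $w_A$ projects to $t_h$.

For $A\subseteq B$, let $q:B+\{\star\}\to A+\{\star\}$ collapse $B\setminus A$ to $\star$. Then $K\,q\,x_B=x_A$. For $h\in A$, the valuation $v_h$ for $B$ is the valuation $v_h$ for $A$ composed with $q$. Naturality of $\nu$ now shows that $w_B$ restricts to $w_A$. ∎

The cardinal in Proposition 4(a) is optimal. We use the following consequence of a theorem of Ploščica, Tůma, and Wehrung [14, Theorem 3.3], whose semilattice consists of the compact congruences of a lattice with $\aleph_2$ generators.

> There is a distributive join-semilattice $B$ with zero, of size at most $\aleph_2$, with an element $e\ne0$ and families $(a_i)_i,(b_i)_i$ satisfying $a_i\vee b_i=e$, for which no family $(c_{ij})_{i,j}$ satisfies
> $$c_{ij}\le a_i,\qquad c_{ij}\le b_j,\qquad c_{ij}\vee a_j\vee b_i=e,\qquad c_{ik}\le c_{ij}\vee c_{jk}\tag{4}$$
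> for all $i,j,k$.

**Corollary 15.** There is a finitary BNF $G$, with $|G[m]|\le\aleph_2$ for all $m$, such that some uniformly causal operation on the final coalgebra of $\mathbb N\times G$ is not well behaved.

*Proof.* Let $GX$ consist of the finitely supported maps $X\to B$, with functions acting by joins over fibers. Supports are natural, because a join is zero only if all its terms are. Distributivity says that two finite joins with the same value have a common refinement. Applied to each fiber, this gives (WP); compare [10].

Let $t_0\in G[1]$ have value $e$, and suppose that $\mathcal T(t_0)$ has an amalgam. Each pair $(a_i,b_i)\in G\{0,1\}$ equals $G\,\beta_i\,t_{h_i}$ for some child $h_i$ of the root and some map $\beta_i$. Abbreviate $\beta_i(u_{h_i})$ to $u^i$, and put
$$c_{ij}=\bigvee\{w_A(u)\mid u^i=0,\ u^j=1\},$$
where $A$ is any finite subtree containing $h_i$ and $h_j$. The value does not depend on $A$.

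The first two conditions in (4) hold because $w_A$ has the prescribed projections. The third holds because every $u$ satisfies $(u^i,u^j)=(0,1)$, $u^j=0$, or $u^i=1$. For the fourth, take $A$ containing all three nodes and distinguish the two values of $u^j$. This contradicts the choice of $B$. Apply Theorem 14. ∎

### 6.2 Countable Branching

Corollary 6 allows infinite products, but it does not extend to infinite unordered branching.

**Proposition 16.** Let $G$ be the functor of countable sets or of countably supported distributions. On the final coalgebra of $\{0,1\}\times G$, some uniformly causal unary operation is not well behaved.

*Proof.* Embed bit sequences in $J$ as above, with $\eta$ forming singletons or point masses. For a sequence $\beta$, let
$$\beta^{(k)}=\beta_0\cdots\beta_{k-1}\,(1-\beta_k)\,00\cdots.$$
Let $m(\beta)\in GJ$ consist of the elements $\langle\beta^{(k)}\rangle$ for $k\in\mathbb N$, with weights $2^{-k-1}$ in the probabilistic case. For $x\in J$, let $\beta^x_j=1$ exactly when some node at depth $j+2$ has label $1$. Put $f\,x=\mathsf{ctor}\,(0,m(\beta^x))$.

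All $m(\beta)$ are instances of one shape, so the range of $f$ is $1$-uniform. Let $n\ge1$. On an $(n+1)$-uniform set, the prefix $p$ of $\beta^x$ of length $n-1$ is fixed. So are the sequences $\beta^{(k)}$ with $k<n-1$. The remaining sequences begin with $p0$ or $p1$. Both cases occur, each with total weight $2^{-n}$.

Take a shape with one variable for each fixed sequence and, for each bit $b$, variables of weights $2^{-n-1},2^{-n-2},\dots$ ranging over the sequences that begin with $pb$. For sets, omit the weights. All these ranges are $n$-uniform, and the shape covers every $m(\beta^x)$ in question. Hence $f$ is uniformly causal.

Suppose that $f$ is well behaved. Apply $\mu_1$ from Proposition 2 to the shape $(0,\eta\,\ast)$, and take an element $g\in[J,J]$ of the support of the result. Then $g\langle0\beta\rangle=\langle\Phi\beta\rangle$, where $\Phi\beta$ is one of the sequences $\beta^{(k)}$. By causality, the first $n$ bits of $\Phi\beta$ depend only on the first $n-1$ bits of $\beta$. So $\Phi$ has a fixpoint. But $\beta^{(k)}\ne\beta$ for every $k$. ∎

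## 7 Related Work

**Corecursion Up-to.** Abstract GSOS rules are due to Turi and Plotkin [17]. Bartels [3] and Milius, Moss, and Schwencke [13] derived corecursion principles from them, and Blanchette et al. [5, 6] made these principles incremental and foundational. Those results show that rules are sound, whereas ours determine what rules can define. Coco [12] supports more general productivity contracts, for functors isomorphic to polynomial ones.

**Causality and Companions.** Hansen, Kupke, and Rutten [11] show that stream GSOS defines exactly the causal operations. The closest work to ours is Pous and Rot's extension to polynomial functors [15]. The idea of building a universal law out of causal functions is theirs; see also [8] for streams. They require the functor to preserve the codensity monad of its final sequence. Selectivity plays the corresponding role here. It concerns uniformly causal maps, and it asks for a natural section instead of an isomorphism.

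Basold, Pous, and Rot [4] prove that every accessible functor has a companion, that is, a final distributive law. For selective functors, Theorem 10 identifies the operations that factor through its algebra. Indeed, $\mathsf{app}$ factors through it by Proposition 8 and [15, Proposition 4.5]. Conversely, the induction in Proposition 2 applies to the algebra $\alpha$ of any law $TF\to FT$, with $\bar z(v)=\alpha(T\,v\,z)$.

**Rule Formats and Presentations.** Classical GSOS [7] and its probabilistic variants [3] use first-order signatures. Our theorem uses the general arities allowed in [6], and $W$ is in general not polynomial. We do not characterize first-order definability. Representing final coalgebras by ordered trees is standard [1] and underlies the construction of codatatypes in [2]. Theorem 10 shows that, for selective functors, a causal operation that descends to the quotient is always definable by a natural rule there.

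**Amalgamation.** The induction in Proposition 4(a) follows the pattern of Dobbertin's representation theorem for refinement monoids of size at most $\aleph_1$ [9]. The formula in 4(b) is the classical gluing of marginals along a tree [18]. The combinatorial content of the obstruction at $\aleph_2$ is due to Ploščica, Tůma, and Wehrung [14]. Our contribution is its connection with definability by rules.

## 8 Conclusion

For codatatypes built from polynomial functors, finite sets, finite multisets, and finitely supported distributions, the informal and formal notions of well-behavedness agree. An operation that can be computed layer for layer on representations has a parametric rule, and a single registration suffices to make it available. For finitely branching transition systems, the criterion amounts to causality and a bound on branching.

A proof assistant could therefore accept uniform causality in place of a user-supplied rule. Mechanizing this remains future work. Proposition 16 shows that countable sets and countably supported distributions need a stronger condition, and we leave its identification open.

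## References

1. J. Adámek and S. Milius. Terminal coalgebras and free iterative theories. *Information and Computation* 204, 2006.
2. J. Avigad, M. Carneiro, and S. Hudon. Data types as quotients of polynomial functors. *ITP*, 2019.
3. F. Bartels. *On Generalised Coinduction and Probabilistic Specification Formats*. PhD thesis, Vrije Universiteit Amsterdam, 2004.
4. H. Basold, D. Pous, and J. Rot. Monoidal company for accessible functors. *CALCO*, 2017.
5. J. C. Blanchette, A. Bouzy, A. Lochbihler, A. Popescu, and D. Traytel. Friends with benefits: Implementing corecursion in foundational proof assistants. *ESOP*, 2017.
6. J. C. Blanchette, A. Popescu, and D. Traytel. Foundational extensible corecursion. arXiv:1501.05425, 2015.
7. B. Bloom, S. Istrail, and A. R. Meyer. Bisimulation can't be traced. *Journal of the ACM* 42, 1995.
8. F. Bonchi, T. van Bussel, M. D. Lee, and J. Rot. Bisimilarity of open terms in stream GSOS. arXiv:1811.03606, 2018.
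9. H. Dobbertin. Refinement monoids, Vaught monoids, and Boolean algebras. *Mathematische Annalen* 265, 1983.
10. H. P. Gumm and T. Schröder. Monoid-labeled transition systems. *CMCS*, 2001.
11. H. H. Hansen, C. Kupke, and J. Rutten. Stream differential equations: Specification formats and solution methods. *Logical Methods in Computer Science* 13(1), 2017.
12. J. Kim, Y. Nam, and C.-K. Hur. Coco: Corecursion with compositional heterogeneous productivity. arXiv:2511.21093, 2025.
13. S. Milius, L. S. Moss, and D. Schwencke. Abstract GSOS rules and a modular treatment of recursive definitions. *Logical Methods in Computer Science* 9(3), 2013.
14. M. Ploščica, J. Tůma, and F. Wehrung. Congruence lattices of free lattices in non-distributive varieties. *Colloquium Mathematicum* 76, 1998. arXiv:math/0501459.
15. D. Pous and J. Rot. Companions, codensity and causality. *Logical Methods in Computer Science* 15(3), 2019. arXiv:1712.08526.
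16. D. Traytel, A. Popescu, and J. C. Blanchette. Foundational, compositional (co)datatypes for higher-order logic. *LICS*, 2012.
17. D. Turi and G. Plotkin. Towards a mathematical operational semantics. *LICS*, 1997.
18. N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7, 1962.
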